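# With History Variables and Advice, One Implicit Ranking Captures All NP Orders on Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit rankings are first-order formulas that witness the decrease of a ranking function. Lotan and Shoham build them from a fixed list of constructors, which raises the question of what the list misses. We study this question on finite but unbounded domains, for proofs that may use nondeterministic history variables. Given advice, meaning fixed auxiliary relations for each domain size, a single binary counter replaces every implicit ranking whose underlying order is in NP. The advice can be removed if $\mathrm{E^{NP}}$ requires exponential-size nondeterministic circuits. Conversely, removing it implies that $\mathrm{E^{NP}}$ requires exponential-size deterministic circuits. We also compare rankings with the liveness-to-safety reduction. Invariants with no quantifier alternation across the saved and current states can always be replaced by rankings with history variables, without advice. With one alternation this fails, even with advice, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

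## 1 Introduction

A ranking proof of liveness maps states into a well-founded order and shows that fair steps descend in it. Lotan and Shoham [17] carry out such proofs in first-order logic by encoding only the descent, in a pair of two-state formulas called an *implicit ranking*. They supply constructors for pointwise, lexicographic and permuted aggregation, and use them to verify several self-stabilizing protocols.

Order theory offers many further constructions, such as multiset orders, path orders and embeddings. If each required a new constructor, the method could never be finished. There is also a competing method, the liveness-to-safety reduction [5,21], which asks for an invariant relating a saved state to the current state. Lotan and Shoham view implicit rankings as a convenient language for such invariants. It is natural to ask whether this language loses any proofs.

We address both questions relative to validity on finite structures. As is customary in completeness results, we allow history variables [1]. Without them, a proof may fail merely because first-order logic cannot define some auxiliary quantity.

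Our main result concerns orders on states in which every true comparison has a short witness, that is, orders in NP. The obvious rank of a state counts the states above or below it, and no short witness for this number is known. Approximate counts can be witnessed by hashing, but an approximate count need not change in a single step. We combine approximate counts of linearly many intervals into an exact binary counter that advances at every strict step and cannot overflow. The hash function is the advice.

*Contributions.* All results concern finite domains and proofs with history variables.

- We characterize the properties provable with the constructors of [17]. They are those with a ranking function whose values have polynomial length and whose upper bounds are in NP. One ranking, DomLex(Bin), proves all of them (Section 4).
- With advice, DomLex(Bin) replaces every implicit ranking that is contained in an NP order. The advice can be removed under a standard hardness hypothesis. Removing it unconditionally would prove exponential circuit lower bounds for $\mathrm{E^{NP}}$ (Section 5).
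- Liveness-to-safety proofs with no quantifier alternation across the two states translate into DomPW(Bin), with no advice or hypothesis. All liveness-to-safety proofs translate into constructor proofs with advice if and only if $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. The hard instance has one alternation (Section 6).

Our history variables are nondeterministic, and the requirement that they never block is second-order. The positive results therefore say that proofs exist. They do not say that an SMT solver can check every part of them.

Section 2 gives two examples and Section 3 fixes notation. Sections 4–6 present the results, and Section 7 discusses related work. The appendices prove the supporting lemmas.

## 2 Motivating Examples

**Example 1.** Let a state contain a directed acyclic graph with a distinguished root. Give a node the value $\sum_{a\in V}2^a$, where $V$ is the set of values of its children. Consider a program that rewrites the graph so that the value of the root decreases.

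This argument resembles the binary counter of [17], but the lexicographic comparison is nested as deeply as the graph. A constructor expression has fixed depth. Moreover, the values can be towers of exponentials, so they cannot be stored in binary in a relation over the domain.

Two states can nevertheless be compared in polynomial time. Process the nodes of both graphs bottom-up, and compare two nodes by the largest value that occurs among the children of exactly one of them. By Theorem 1, this is enough: with history variables and advice, every such first-order program has a termination proof by one flat counter.

**Example 2.** An *enumerator* holds a CNF formula $F$ and a cursor $c$, which is an assignment read as a binary number. Its domain is linearly ordered by an immutable relation $<$. Two binary relations record the positive and negative occurrences of variables in clauses, and $c$ is a unary relation. Every such state is initial. Let $r$ be the sentence "$c$ satisfies $F$". There are three kinds of transitions:

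- *Down:* keep $F$ and decrement $c$, provided $c>0$.
- *Up:* keep $F$ and increment $c$ without overflow, provided $r$ is false both before and after.
- *Load:* keep $c=0$ and replace $F$ arbitrarily, provided $r$ is false both before and after.

Every trace visits $r$ only finitely often. Indeed, after the enumerator leaves a state $(F_0,c_0)$ that satisfies $r$, it maintains the invariant
$$F\ne F_0\ \vee\ c<c_0 .$$
Thus no $r$-state repeats, and we have a liveness-to-safety proof.

A ranking function must know much more. The cursor can climb from $0$ to its maximum exactly when $F$ is unsatisfiable. We use this in Theorem 5 to turn any NP-ordered ranking proof into short witnesses of unsatisfiability.

## 3 Preliminaries

*Transition Systems.* A system $\mathcal T=(\Sigma,\iota,\tau)$ consists of a finite signature and first-order sentences describing the initial states and the transitions. States are structures, and the states of a trace share a domain. Unless stated otherwise, domains are finite and have at least two elements, and "valid" means true on all such domains.

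We encode a state with domain $[n]=\{0,\dots,n-1\}$ by a string whose length is a strictly increasing polynomial in $n$. We use Fagin's theorem [7] in the following form. For every NP set of such states there is a first-order sentence $J$, with a symbol $<$ and further witness symbols, such that $(s,<)$ has an expansion satisfying $J$ exactly when $<$ is a linear order and the copy of $s$ on $[n]$ along $<$ belongs to the set.

*Ranking Proofs.* A closed implicit ranking is a pair of two-state sentences $(\varphi_\le,\varphi_<)$ with the following property. On every domain there is a map $f$ into a well-founded order such that $\varphi_\le(s',s)$ implies $f(s')\le f(s)$, and $\varphi_<(s',s)$ implies $f(s')<f(s)$.

We consider properties $\mathcal P=\Box\Diamond r\to\Diamond q$. Termination is the case $r=\mathrm{true}$, $q=\mathrm{false}$. Following [17], a *ranking proof* consists of a closed implicit ranking and a sentence $\theta$ that make these premises valid:

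- **(R1)** $\iota\wedge\neg q\to\theta$
- **(R2)** $\theta\wedge\tau\wedge\neg q'\to\theta'$
- **(R3)** $\theta\wedge\tau\wedge\neg q'\to\varphi_\le$
- **(R4)** $\theta\wedge\tau\wedge\neg q'\wedge r\to\varphi_<$

The constructors are recalled in Appendix A. Two instances matter here, both for a relation symbol $t$. The ranking DomPW(Bin$(t)$) compares the two interpretations of $t$ by inclusion. The *counter ranking*
$$\mathrm{Cnt}=(\psi_\le,\psi_<)=\mathrm{DomLex}(\mathrm{Bin}(t(\vec y)),\vec y,<_{\mathrm{lex}})$$
compares them as binary numbers whenever $<$ is the same linear order in both states.

*History Variables and Advice.* A *history extension* of $\mathcal T$ is a first-order system $(\Sigma\uplus H,\ \iota\wedge\iota_H,\ \tau\wedge\tau_H)$ that satisfies two conditions [1]:

- **(E1)** Every initial state of $\mathcal T$ has an expansion satisfying $\iota_H$.
- **(E2)** For every transition of $\mathcal T$ from $s$ to $s'$ and every expansion $(s,h)$, there is an expansion $(s',h')$ such that the pair satisfies $\tau_H$.

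Every trace then lifts, so it is sound to prove $\mathcal P$ for the extension.

A proof *with advice* may also use fresh relation symbols that have one fixed interpretation on each $[n]$. All requirements are then imposed only on the domains $[n]$ with these interpretations. This is sound because $\mathcal T$ and $\mathcal P$ do not mention the new symbols. Since the symbols can hold an order and a polynomially long string, Fagin's theorem holds with advice for NP/poly.

*Hardness.* The class $\mathrm{E^{NP}}$ is deterministic time $2^{O(k)}$ with an NP oracle, where $k$ is the input length. The following hypothesis is standard in derandomization [20].

**Hypothesis H.** For some $\varepsilon>0$, some language in $\mathrm{E^{NP}}$ has no nondeterministic circuits of size $2^{\varepsilon k}$ at any sufficiently large input length $k$.

## 4 The Expressive Power of the Constructors

### 4.1 Orders and Certified Ranking Functions

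We first describe the rankings to be replaced. The definition adds a complexity requirement to the relational view of implicit rankings in [17, Appendix A].

**Definition 1 (NP-Ordered Ranking).** An *order pair* consists of a preorder $\preceq$ and an irreflexive relation ${\prec}\subseteq{\preceq}$ such that $w\preceq x\prec y\preceq z$ implies $w\prec z$. An *NP order pair* gives an order pair on each $\{0,1\}^m$, with both relations in NP. An implicit ranking is *NP-ordered* if, on codes of states, $\varphi_\le\subseteq{\preceq}$ and $\varphi_<\subseteq{\prec}$ for some NP order pair.

The formulas themselves need not be transitive, and the order need not be total. If the relevant transitions descend in an NP order pair, as in Example 1, then the left-hand sides of (R3) and (R4) already form an NP-ordered ranking.

**Definition 2 (Certified Ranking Function).** A function $f$ from strings to $\mathbb N\cup\{\infty\}$ is *certified* if its finite values have polynomially many bits and $\{(x,t):f(x)\le t\}$ is in NP.

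A *ranking function for $(\mathcal T,\mathcal P)$* maps the states with domains $[n]$ to $\mathbb N\cup\{\infty\}$ and satisfies two conditions:

1. It is finite on initial states that falsify $q$.
2. On a transition from a state of finite rank to a state that falsifies $q$, it does not increase. It decreases if the source satisfies $r$.

In the presence of advice, we read NP as NP/poly in both definitions.

**Theorem 1.** *Consider the following statements about $\mathcal T$ and $\mathcal P$ on finite domains.*

- *(a) Some history extension has a ranking proof that uses* Cnt.
- *(b) Some history extension has a ranking proof that uses the constructors of [17].*
- *(c) There is a certified ranking function for $(\mathcal T,\mathcal P)$.*
- *(d) Some history extension has a ranking proof that uses an NP-ordered ranking.*

*Statements (a), (b) and (c) are equivalent and imply (d). If advice is allowed throughout, all four are equivalent. Under Hypothesis H, all four are equivalent without advice.*

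### 4.2 Proof of the Characterization

The substance of Theorem 1 is the following result about orders, which we prove in Section 5.

**Theorem 2.** *For every order pair in* NP/poly *there is a finite-valued function $f$, certified with advice, such that*
$$x\preceq y\ \Rightarrow\ f(x)\le f(y),\qquad x\prec y\ \Rightarrow\ f(x)<f(y).$$
*If the pair is in* NP *and Hypothesis H holds, then $f$ can be chosen certified without advice.*

We also need two lemmas. The first is proved in Appendix A.

**Lemma 1.** *Every implicit ranking built from the constructors is witnessed by a function $f$ into $\mathbb N$ that is computable in polynomial time.*

**Lemma 2.** *If a history extension of $\mathcal T$ has a certified ranking function for $\mathcal P$, then so does $\mathcal T$.*

*Proof.* Given such a function $\rho^+$, put $\rho(s)=\min_h\rho^+(s,h)$. An upper bound is certified by guessing $h$. The condition on initial states follows from (E1). For a transition out of $s$, apply (E2) to a minimizing $h$. ∎

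*Proof of Theorem 1.* Clearly (a) implies (b). Comparing the values of the function in Lemma 1 gives an NP order pair, so (b) implies (d).

Assume (b) or (d). Lemma 1 in the first case, and Theorem 2 in the second, gives a certified $f$ that witnesses the implicit ranking. The second case uses advice or Hypothesis H. Put $\rho^+=f$ on states satisfying $\theta$, and $\rho^+=\infty$ elsewhere. By (R1)–(R4) this is a ranking function for the extension, and Lemma 2 gives (c).

Finally, let $\rho$ be as in (c). Choose a relation symbol $t$ of large enough arity to hold every finite value of $\rho$ in binary. Let $J$ be the sentence that Fagin's theorem provides for "$\rho(s)\le t$". Take $<$, $t$ and the witness symbols as history variables, with
$$\iota_H=(\neg q\to J),\qquad \tau_H=\bigl(J\wedge\neg q'\to J'\wedge\psi_\le\wedge(r\to\psi_<)\bigr).$$
Condition (E1) holds because $\rho$ is finite on initial states that falsify $q$. For (E2), suppose that $J\wedge\neg q'$ holds. Keep $<$, set $t'=\rho(s')$, and choose witnesses for this bound. Since $\rho(s)\le t$, the counter does not increase, and it decreases when $r$ holds. Premises (R1)–(R4) hold with $\theta=J$. ∎

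*Remark 1.* The replacement of an NP-ordered ranking by Cnt also works for the rule with parameterized fairness in [17, Appendix E]. Take $f$ from Theorem 2 and let $J$ express $f(s)\le t$. Use $\iota_H=J$ and
$$\tau_H=\bigl(J\to J'\wedge(\varphi_\le\to\psi_\le)\wedge(\varphi_<\to\psi_<)\bigr).$$
Setting $t'=f(s')$ gives (E2). After $J$ is conjoined to the invariants, every premise that concluded $\varphi_\le$ or $\varphi_<$ also yields $\psi_\le$ or $\psi_<$.

Theorem 1 also shows why completeness for all true properties should not be expected. The proof is in Appendix D.

**Proposition 1.** *Without advice, the constructors with history variables prove every true property $\mathcal P$ of every system on finite domains if and only if* $\mathrm{NP}=\mathrm{PSPACE}$.

## 5 Construction of Certified Ranking Functions

Fix an order pair on $\{0,1\}^m$, where $m\ge1$, and put $L=2m$.

### 5.1 Certifying the Size of an Interval

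Define the interval
$$S(a,b)=\{z: a\prec z\preceq b\}.$$
If $a\preceq b\preceq c$, then $S(a,b)$ and $S(b,c)$ are subsets of $S(a,c)$. They are disjoint, because $z\preceq b\prec z$ would give $z\prec z$. Hence
$$|S(a,c)|\ \ge\ |S(a,b)|+|S(b,c)|.\tag{1}$$

Approximate lower bounds on the size of an NP set can be certified by hashing [8,23]. Appendix B proves the form we need.

**Lemma 3.** *For an NP order pair there is an NP predicate $\mathrm{Big}_G(a,b,\ell)$, where $G$ is a list of seeds of polynomial length and $0\le\ell<L$, with the following properties.*

1. *For every $G$, if $|S(a,b)|\ge(3/2)^\ell$ then $\mathrm{Big}_G(a,b,\ell)$ holds.*
2. *Call $G$* good *if $\mathrm{Big}_G(a,b,\ell)$ implies $|S(a,b)|\ge\frac12(3/2)^\ell$ for all $a,b,\ell$. A single random seed forms a good list with probability at least $1-2^{-2m}$.*
3. *Under Hypothesis H, a good list can be computed from $1^m$ in polynomial time with an NP oracle.*

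*For a pair in* NP/poly*, items 1 and 2 hold with a predicate in* NP/poly.

### 5.2 A Counter That Cannot Overflow

Let $c=\sum_{\ell<L}c_\ell2^\ell$ be an $L$-bit number. A *$G$-certificate for $c$ at $x$* is a chain
$$x\preceq p_0\preceq p_1\preceq\dots\preceq p_L$$
such that $\mathrm{Big}_G(p_\ell,p_{\ell+1},\ell)$ holds whenever $c_\ell=1$. Each set bit is thus backed by its own interval above $x$. The constant chain certifies $0$. Let $c_G(x)$ be the largest number that has a $G$-certificate at $x$.

A carry will merge adjacent intervals and certify their union afresh. The thresholds grow by a factor of $3/2$ rather than $2$, and this slack absorbs the error of the size test.

**Lemma 4.** *Let $G$ be good. If $y\preceq x$ then $c_G(y)\ge c_G(x)$. If $y\prec x$ then $c_G(y)>c_G(x)$.*

*Proof.* If $y\preceq x$, every certificate at $x$ is also one at $y$.

Suppose $y\prec x$, and let $p_0,\dots,p_L$ certify $c$ at $x$. Let $j$ be the position of the lowest zero bit of $c$, or $j=L$ if there is none. We claim that
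$$|S(y,p_i)|\ge(3/2)^i\qquad\text{for }0\le i\le j.\tag{2}$$
For $i=0$, we have $y\prec x\preceq p_0$, so $p_0\in S(y,p_0)$. For $i<j$ the bit $c_i$ is set. By (1) and the goodness of $G$,
$$|S(y,p_{i+1})|\ \ge\ (3/2)^i+\tfrac12(3/2)^i\ =\ (3/2)^{i+1}.$$
This proves (2). Since $(3/2)^L>2^m$, it follows that $j<L$.

Now replace $p_0,\dots,p_j$ by $y$ and keep the rest of the chain. By (1) and (2), $|S(y,p_{j+1})|\ge(3/2)^j$, so $\mathrm{Big}_G(y,p_{j+1},j)$ holds. The bits of $c+1$ below $j$ are zero. Its bits above $j$ are those of $c$, and their intervals are unchanged. The new chain therefore certifies $c+1$ at $y$. ∎

*Proof of Theorem 2.* With a good list $G$ as advice, put $f(x)=2^L-1-c_G(x)$. Lemma 4 gives the two implications. Also, $f(x)\le t$ exactly when some $c\ge2^L-1-t$ has a $G$-certificate at $x$. This is witnessed by a chain together with polynomially many witnesses for $\preceq$ and Big.

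For the uniform statement, we move the computation of $G$ into the rank, following Krentel's encoding of oracle computations [13]. Take the machine of Lemma 3(3). We may assume that on every sequence of oracle answers it runs in polynomial time, makes exactly $Q$ queries and outputs a list. Write $G_\alpha$ for its output on the answers $\alpha\in\{0,1\}^Q$.

Call $\alpha$ *plausible* if every query answered by $1$ is a yes-instance. Plausibility is in NP. The correct answer string $\alpha^*$ is the lexicographically greatest plausible string, since a greater string wrongly answers $1$ at the first position where it differs. Define
$$f(x)=2^{Q+L}-1-\max\{\alpha2^L+c:\ \alpha\text{ is plausible and }c\text{ has a }G_\alpha\text{-certificate at }x\}.$$
Upper bounds on $f$ are in NP. The number $0$ always has a certificate, so the maximum equals $\alpha^*2^L+c_{G_{\alpha^*}}(x)$. The list $G_{\alpha^*}$ is good and does not depend on $x$, so Lemma 4 applies. ∎

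### 5.3 Removing the Advice Requires Circuit Lower Bounds

The following partial converse has the same form as Hypothesis H, with deterministic circuits in place of nondeterministic ones.

**Theorem 3.** *Suppose that, without advice, statement (d) of Theorem 1 implies (b) for all systems and properties. Then some language in $\mathrm{E^{NP}}$ has no circuits of size $2^{k/2}$ at any sufficiently large input length $k$.*

We use Korten and Pitassi's reduction from range avoidance to finding a minimum [12]. Appendix D includes a proof.

**Lemma 5 ([12]).** *Every circuit $C:\{0,1\}^m\to\{0,1\}^{2m}$ determines a strict linear order $\prec_C$ on $\{0,1\}^m$, decidable in polynomial time given $C$. From its minimum, a string outside the range of $C$ can be found in polynomial time with an NP oracle.*

*Proof of Theorem 3.* Consider a system whose states hold a linear order, a circuit $C$, a string $x$ and witness relations. Every state is initial. A transition keeps the order and $C$, and requires the new witness relations to certify $x'\prec_C x$. By Fagin's theorem, this is a first-order condition $\tau$.

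Let $s'\prec s$ mean that the two states have the same order and circuit, and that $x'\prec_C x$. Together with its reflexive closure, this is an NP order pair containing $(\tau,\tau)$. So (d) holds for termination. By assumption and Theorem 1, there is a certified ranking function $\rho$, and it is finite on all states.

Given $C$, fix a domain $[n]$ large enough to encode it. Binary search and prefix search with an NP oracle find a state of least rank among those that hold $C$ and the natural order. This state has no successor, so its string is the minimum of $\prec_C$. Lemma 5 then yields a string outside the range of $C$.

As in [11], apply this to the circuit that maps a $2^{k-1}$-bit description of a $k$-input circuit to its $2^k$-bit truth table. For large $k$, every circuit of size $2^{k/2}$ has such a description. We obtain a hard truth table deterministically in time $2^{O(k)}$ with an NP oracle. These tables define the required language. ∎

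## 6 Comparison with the Liveness-to-Safety Reduction

Let $\theta$ satisfy (R1) and (R2). A *step* $s\to s'$ is a transition for which $\theta(s)$ and $\neg q(s')$ hold. On a finite domain, a trace that violates $\mathcal P$ repeats an $r$-state. A *lasso proof* excludes this by a first-order sentence $I(u,s)$ over a saved state $u$ and a current state $s$, with the premises:

- **(L1)** $r(s)$ and $s\to s'$ imply $I(s,s')$.
- **(L2)** $I(u,s)$ and $s\to s'$ imply $I(u,s')$.
- **(L3)** $\theta(s)$ and $r(s)$ imply $\neg I(s,s)$.

This is an inductive safety proof for the monitor of [5], with the saving done at an $r$-state.

With history variables, every constructor proof yields a lasso proof. Pass to the extension built in Theorem 1 and take $I(u,s)=\psi_<(s,u)$. The converse is the interesting direction, since $I$ need not be transitive.

### 6.1 Invariants Without Alternation

Call $I$ *flat* if it is a Boolean combination of sentences
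$$\forall\vec x.\ \alpha(u,\vec x)\to\beta(s,\vec x),\tag{3}$$
where $\alpha$ and $\beta$ are arbitrary first-order formulas, each over a single state. Every Boolean combination of universal two-state sentences is equivalent to a flat one: unnest the terms, pass to conjunctive normal form, and split each clause by state.

**Theorem 4.** *Suppose that a history extension of $\mathcal T$ has a lasso proof of $\mathcal P$ with a flat invariant. Then $(\mathcal T,\mathcal P)$ has a certified ranking function whose finite values are polynomially bounded. Moreover, some history extension has a ranking proof that uses* DomPW(Bin)*. No advice or hardness hypothesis is needed.*

The plan is to find a transitive NP relation that contains all steps and preserves $I$. We begin with a normal form. For a finite set $X$ and a tuple of its subsets, define a family of subsets of $X$ by
$$\Delta()=\emptyset,\qquad \Delta(B,\vec C)=\{A:A\subseteq B\}\setminus\Delta(\vec C).$$

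**Lemma 6.** *For every flat $I$ there are a constant $k$, a set $X$ of size polynomial in $n$, and polynomial-time maps $u\mapsto A(u)\subseteq X$ and $s\mapsto\vec B(s)\in(2^X)^k$, such that $I(u,s)$ holds exactly when $A(u)\in\Delta(\vec B(s))$.*

**Lemma 7.** *For any $\mathcal A\subseteq2^X$, a strict chain of families $\mathcal A\cap\Delta(\vec B)$ with $\vec B\in(2^X)^k$ has at most $(|X|+1)^k$ members.*

Call a relation $E$ on $(2^X)^k$ *sound for $\mathcal A$* if $\vec B\,E\,\vec B'$ implies $\mathcal A\cap\Delta(\vec B)\subseteq\Delta(\vec B')$. Paths in $E$ may be exponentially long, so they do not serve as NP witnesses for its transitive closure. The next lemma supplies a substitute.

**Lemma 8.** *For fixed $k$, every relation $E$ on $(2^X)^k$ is contained in a preorder $\widehat E$ such that:*

1. *if $E$ is sound for $\mathcal A$, then so is $\widehat E$;*
2. *if a family of relations $E$ is in* NP*, then so is the family $\widehat E$.*

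These three lemmas are proved in Appendix C.

*Proof of Theorem 4.* By Lemma 2, we may work in the system that has the lasso proof. Let $\mathcal A$ consist of all sets $A(u)$, and put
$$W(s)=\mathcal A\cap\Delta(\vec B(s)),\qquad E=\{(\vec B(s),\vec B(s')):s\to s'\}.$$
The relation $E$ is in NP, and it is sound for $\mathcal A$ by (L2). Write $s\trianglelefteq s'$ for $\vec B(s)\,\widehat E\,\vec B(s')$. By Lemma 8, this is an NP preorder that contains all steps and implies $W(s)\subseteq W(s')$.

A step from an $r$-state $s$ makes this inclusion strict, because (L1) and (L3) give $A(s)\in W(s')\setminus W(s)$.

Let $d(s)$ be the largest $j\ge0$ for which there is a sequence
$$u_1\to u_1'\trianglelefteq u_2\to u_2'\trianglelefteq\dots\trianglelefteq u_j\to u_j'\trianglelefteq s$$
in which every $u_i$ satisfies $r$. Lemma 7 gives $d(s)<(|X|+1)^k$. Lower bounds on $d$ are therefore in NP. By transitivity, $d$ does not decrease along a step. It increases along a step from an $r$-state, since that step can be appended to the sequence.

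Put $\rho(s)=(|X|+1)^k-d(s)$ when $\theta(s)$ holds, and $\rho(s)=\infty$ otherwise. This is the required function.

Finally, repeat the proof of (c)⇒(a) with $t$ written in unary, as an initial segment of the tuples. Numeric comparison then becomes inclusion, which is DomPW(Bin$(t)$). ∎

*Remark 2.* For universal $I$ there is a translation that uses only deterministic first-order updates. For each conjunct (3), keep an initially empty relation $M(\vec x)$ and a table of states $u_{\vec x}$. On leaving an $r$-state $s$, set $M(\vec x):=\mathrm{true}$ and $u_{\vec x}:=s$ for all $\vec x$ satisfying $\alpha(s,\vec x)$. By (L1) and (L2), steps preserve
$$\forall\vec x.\ M(\vec x)\to\alpha(u_{\vec x},\vec x)\wedge I(u_{\vec x},s).$$
Hence every marked tuple satisfies $\beta(s,\vec x)$. By (L3), leaving an $r$-state marks a new tuple for some conjunct. The pointwise combination of the rankings DomPW(Bin$(\neg M)$) thus proves $\mathcal P$, and its premises follow from those of the lasso proof in pure first-order logic.

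### 6.2 Invariants with One Alternation

**Theorem 5.** *The enumerator of Example 2 has a lasso proof that $r$ holds only finitely often, with an invariant that has prefix $\exists^*\forall^*$ over single-state formulas. Moreover, the following are equivalent.*

1. *This property of the enumerator has an NP-ordered ranking proof with history variables and advice.*
2. *Every property that has a lasso proof also has a ranking proof by* Cnt *with history variables and advice.*
3. $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

Statement 3 collapses the polynomial hierarchy to its third level [24].

*Proof.* Take $q=\mathrm{false}$, let $\theta$ say that $<$ is a linear order, and put
$$I(u,s)=r(u)\wedge(F_u\ne F_s\ \vee\ c_s<c_u).$$
Comparison of binary numbers has prefix $\exists\forall$, so $I$ has the stated form. Premise (L3) is immediate. Premise (L1) holds because only *Down* can leave an $r$-state.

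For (L2), *Down* clearly preserves $I$. An *Up* or *Load* transition could falsify $I$ only by arriving exactly at $(F_u,c_u)$. That state satisfies $r$, which both transitions forbid. This gives the lasso proof, and shows that 2 implies 1.

Assume 1. By Theorem 1 there is a ranking function $\rho$ that is certified with advice. It is finite on all ordered states, since they are initial. On $[n]$ with its natural order, let $z$ be the state with cursor $0$ whose clauses are all empty. Let $F$ be any formula that the assignment $0$ falsifies.

- If $F$ is unsatisfiable, then *Load* followed by *Up* transitions leads from $z$ to $(F,2^n-1)$. Hence $\rho(F,2^n-1)\le\rho(z)$.
- If $F$ is satisfiable, then *Down* transitions followed by *Load* lead from $(F,2^n-1)$ to $z$, leaving an $r$-state on the way. Hence $\rho(F,2^n-1)>\rho(z)$.

So a formula $F$ is unsatisfiable exactly when $0$ falsifies it and $\rho(F,2^n-1)\le\rho(z)$. With the number $\rho(z)$ as further advice, this is an NP/poly condition. Every CNF can be padded to have equally many variables and clauses, so 3 follows.

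Assume 3, and consider any lasso proof. Put $V(s)=\{u:I(u,s)\}$. Let $x\preceq y$ mean $V(x)\supseteq V(y)$, and let $x\prec y$ mean strict containment. The first relation is in coNP, and the second adds an NP condition. By 3, this order pair is in NP/poly.

By (L1)–(L3), steps descend in this pair, and steps from $r$-states descend strictly. The function of Theorem 2, set to $\infty$ outside $\theta$, is therefore a ranking function that is certified with advice. Theorem 1 gives 2. ∎

## 7 Related Work and Concluding Remarks

The closest work is that of Lotan and Shoham [17], who prove the constructors sound and evaluate them on protocols. Lotan, Elad, Padon and Shoham [16] extend implicit rankings to infinite domains and give a complete reduction from temporal properties to termination, using prophecy timers. That completeness statement concerns the reduction, whereas ours concerns the supply of rankings. Our lower bounds do not cover prophecy variables or infinite sorts. The target of Theorem 4 is McMillan's class of relational rankings [19].

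Transition invariants are due to Podelski and Rybalchenko [22]. Transitive ones are used by Kroening et al. [14] and, in regular model checking, by Lin and Rümmer [15]. Ben-Amram [2] and Ben-Amram and Lee [3] study the cost of replacing size-change arguments by a global ranking function, and give complexity-theoretic evidence that it can be prohibitive. Theorem 5 concerns one fixed system with a short inductive proof, and it allows arbitrary history variables and advice.

Approximate counting has been applied to orders before. Buss, Kołodziejczyk and Thapen [6] prove the ordering principle in Jeřábek's theory of approximate counting [10]. Hirsch and Volkovich [9] find the minimum of a succinct linear order with an approximate counting oracle. These results locate a minimal element. Theorem 2 assigns compatible, certifiable ranks to all elements of an NP partial order, which is what an inductive proof needs. Its merging pattern is the binary scheme of Bentley and Saxe [4]. Theorem 3 rests on the reductions of Korten [11] and Korten and Pitassi [12]. Classical completeness theorems for liveness rules [18] use assertion languages strong enough to define the ranks, so the present question does not arise there.

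Two questions remain open. We do not know whether advice can be removed unconditionally when the order pair is itself first-order. We also do not know for which orders the history variables can be updated by deterministic first-order assignments, as in Remark 2.

## A Numeric Ranks for the Constructors

*Proof of Lemma 1.* We follow [17, Appendix D], without its restrictions to total orders and single variables. The proof is by induction on the constructor expression, and $f$ also depends on the parameters of the ranking. Let $h=2^{\mathrm{poly}(n)}$ exceed all values of the functions $f_i$ or $f^\circ$ for the arguments, and let $N$ be the number of tuples $\vec y$.

A constructor with an order formula $\ell$ asserts that $\ell$ is the same strict partial order in both states. Let $d(\vec y)\le N$ be the number of $\ell$-predecessors of $\vec y$. Under that assertion, $d$ is the same in both states and is strictly monotone.

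- **Bin** compares the truth values of a formula. Take that truth value.
- **Pos** compares the values of terms $\vec t$ by $\ell$. Take $d(\vec t)$.
- **PW, DomPW and DomPerm** require every component to be conserved, with components matched by the identity or by a permutation. Reduction also requires some component to be reduced. Take the sum of the components.
- **Lex** of $k$ rankings is reduced when some component is reduced and all earlier ones are conserved. It is also conserved when all components are. Take $\sum_i h^{k-i}f_i$.
- **Lin** compares the indices of the classes containing the two states, and uses the $i$-th ranking within class $i$. Take $ih+f_i$ in class $i$, and $0$ outside all classes.
- **DomLin** does the same, with the class given by the $\ell$-least tuple $\vec y$ satisfying a formula. Take $d(\vec y)h+f^\circ(\vec y)$, and $0$ if there is no unique such tuple.
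- **DomLex** is conserved when every tuple is conserved or has a reduced $\ell$-predecessor. Reduction also requires a reduced tuple. Take $\sum_{\vec y}(Nh)^{N-d(\vec y)}f^\circ(\vec y)$.

Only the last case needs an argument. Assume conservation. If no tuple is reduced, then all are conserved and the sum does not increase. Otherwise, choose a reduced tuple with least $d$, and let $w$ be its weight. Every tuple of weight at least $w$ is conserved, and the chosen tuple lowers the sum by at least $w$. The remaining tuples raise it by less than $Nh\cdot w/(Nh)=w$. So the sum decreases. ∎

## B The Size Test

*Proof of Lemma 3.* Write $S=S(a,b)$ and $K=(3/2)^\ell$. For $\ell\le1$, let Big say that $S$ is nonempty. This satisfies both size implications for every $G$.

Let $\ell\ge2$. Put $d=m+6$ and $\kappa=(d+5)m$, so that $2^d\ge4\kappa$. Let $e$ be the least integer with $2^e\ge2(K/2)^d$. Then $1\le e\le2dm$ and $\kappa2^e<K^d$.

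A seed consists of $\kappa$ matrices over $\mathbb F_2$, each with $2dm$ rows and $dm$ columns. Their first $e$ rows define hash functions $g_1,\dots,g_\kappa$ on the Cartesian power $S^d$. The seed *accepts* if there is $u\in S^d$ such that, for every $j$, some $u_j\in S^d\setminus\{u\}$ has $g_j(u_j)=g_j(u)$. Let $\mathrm{Big}_G$ say that all seeds in $G$ accept. This is an NP condition.

*Item 1.* For each $g_j$, at most $2^e$ elements have no collision. If $|S|\ge K$, then $|S^d|>\kappa2^e$, so every seed accepts.

*Item 2.* Suppose $|S|<K/2$. A fixed $u$ has a collision under a random $g_j$ with probability at most $|S|^d2^{-e}\le1/2$. The matrices are independent, so a random seed accepts with probability at most $2^{dm-\kappa}=2^{-5m}$. There are at most $2^{2m}\cdot2m\le2^{3m}$ triples $(a,b,\ell)$, and a union bound proves the claim.

*Item 3.* We use the following theorem of Miltersen and Vinodchandran [20]. For every $\varepsilon>0$ there are $\gamma>0$ and a polynomial-time algorithm with this property. Given the truth table of a $k$-ary function that has no nondeterministic circuit of size $2^{\varepsilon k}$, it outputs a list of strings of length $M=\lceil2^{\gamma k}\rceil$. Every co-nondeterministic circuit of size $M$ that accepts at least half of its inputs accepts a member of the list.

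For a triple with $|S|<K/2$, the seeds that do not accept are recognized by a co-nondeterministic circuit of size polynomial in $m$. They form at least half of all seeds. Choose $k=O(\log m)$ large enough that $M$ exceeds the sizes of these circuits and Hypothesis H applies. The hard truth table can be computed in time polynomial in $m$ with an NP oracle. The resulting list, truncated to the seed length, contains a non-accepting seed for every such triple. It is therefore good. ∎

## C Proofs for Flat Invariants

For $Q\subseteq X$, write $\mathcal A_Q=\{A\in\mathcal A:A\subseteq Q\}$.

*Proof of Lemma 6.* A sentence (3) is an inclusion $A(u)\subseteq B(s)$ between polynomial-time computable subsets of a polynomial-size set. Such inclusions can express true and false. They are closed under conjunction by disjoint union. They are also closed under disjunction, because $A_1\subseteq B_1$ or $A_2\subseteq B_2$ holds exactly when
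$$A_1\times A_2\subseteq(B_1\times X_2)\cup(X_1\times B_2).$$
Thus every monotone combination of inclusions is a single inclusion.

Every Boolean function $g$ has a Hausdorff difference form $g_1\wedge\neg(g_2\wedge\neg(\cdots g_k))$ with monotone $g_i$. To obtain it, take the least monotone $g_1\ge g$ and continue with $g_1\wedge\neg g$. The least Hamming weight of a true input rises at each stage, so the process ends.

Apply this to $I$, and express each $g_i$ as an inclusion $A_i(u)\subseteq B_i(s)$ over a set $X_i$. Let $X$ be the disjoint union of the $X_i$, and let $A(u)$ be the union of the $A_i(u)$. Finally, add $X\setminus X_i$ to $B_i(s)$. ∎

*Proof of Lemma 7.* We use induction on $k$. For $k=0$ there is only one family. Otherwise, let $W_i=\mathcal A\cap\Delta(B_i,\vec C_i)$ be strictly increasing. The sets $\bigcup W_i\subseteq X$ are nondecreasing, so they split the chain into at most $|X|+1$ stretches on which they are constant.

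On a stretch with value $Q$, we have $Q\subseteq B_i$ and hence $W_i=\mathcal A_Q\setminus\Delta(\vec C_i)$. The families $\mathcal A_Q\cap\Delta(\vec C_i)$ therefore form a strictly decreasing chain. By induction, the stretch has at most $(|X|+1)^{k-1}$ members. ∎

*Proof of Lemma 8.* We use induction on $k$, and also prove that $E\mapsto\widehat E$ is monotone. For $k=0$, take the identity on the empty tuple.

*Construction.* Let $k\ge1$. For $Q\subseteq X$, define a relation on $(k-1)$-tuples by
$$E_Q=\{(\vec C',\vec C):\ (B,\vec C)\,E\,(B',\vec C')\text{ for some }B\supseteq Q\text{ and some }B'\}.$$
Note the reversal of direction. Let $T_Q=\widehat{E_Q}$, which is a preorder by induction. By monotonicity, $T_Q$ grows when $Q$ shrinks.

Write $Q\rightsquigarrow_{\vec C}Q\cap Y'$ if there is a pair $(Y,\vec D)\,E\,(Y',\vec D')$ with $Q\subseteq Y$ and $\vec D\,T_Q\,\vec C$. Declare $(B,\vec C)\,\widehat E\,(B',\vec C')$ if there is a set $Q$ such that
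$$B\rightsquigarrow^*_{\vec C}Q,\qquad Q\subseteq B',\qquad \vec C'\,T_Q\,\vec C.\tag{4}$$
This definition is monotone in $E$. The relation is reflexive, by taking $Q=B$. It contains $E$, by using the given pair once to reach $Q=B\cap B'$.

*Transitivity.* Suppose that (4) holds, and that $(B',\vec C')\,\widehat E\,(B'',\vec C'')$ is witnessed by
$$B'=P_0\rightsquigarrow_{\vec C'}\dots\rightsquigarrow_{\vec C'}P_j.$$
The move out of $P_i$ uses some $\vec D\,T_{P_i}\,\vec C'$. The preorder $T_{Q\cap P_i}$ contains both $T_{P_i}$ and $T_Q$, so $\vec D\,T_{Q\cap P_i}\,\vec C$. The same pair of $E$ therefore gives $Q\cap P_i\rightsquigarrow_{\vec C}Q\cap P_{i+1}$.

Since $Q\cap P_0=Q$, we obtain $B\rightsquigarrow^*_{\vec C}Q\cap P_j\subseteq B''$. In the same way, $\vec C''\,T_{P_j}\,\vec C'\,T_Q\,\vec C$ gives $\vec C''\,T_{Q\cap P_j}\,\vec C$. Hence $(B,\vec C)\,\widehat E\,(B'',\vec C'')$.

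*Soundness.* Let $E$ be sound for $\mathcal A$. We first show that $E_Q$ is sound for $\mathcal A_Q$. Take a pair as in its definition, and take $A\in\mathcal A_Q$ with $A\notin\Delta(\vec C)$. Then $A\in\Delta(B,\vec C)$, so $A\in\Delta(B',\vec C')$, and so $A\notin\Delta(\vec C')$. By induction, $T_Q$ is sound for $\mathcal A_Q$ as well.

Now assume (4), and let $A\in\mathcal A\cap\Delta(B,\vec C)$. We claim that $A$ lies inside every set of the sequence from $B$ to $Q$. Suppose that $A\subseteq P$, and that the next move uses $(Y,\vec D)\,E\,(Y',\vec D')$. From $A\notin\Delta(\vec C)$ and $\vec D\,T_P\,\vec C$ we get $A\notin\Delta(\vec D)$. Since $A\subseteq P\subseteq Y$, this gives $A\in\Delta(Y,\vec D)$. Soundness of $E$ then gives $A\subseteq Y'$, which proves the claim.

At the end, $A\subseteq Q\subseteq B'$, and $\vec C'\,T_Q\,\vec C$ gives $A\notin\Delta(\vec C')$. Thus $A\in\Delta(B',\vec C')$.

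*Complexity.* Moves that do not shrink the set can be omitted, so (4) needs at most $|X|$ moves. A witness consists of at most $|X|$ pairs of $E$, with their witnesses, and at most $|X|+1$ recursive witnesses for relations $T_P$. The recursion has constant depth $k$, so the witness has polynomial size and can be checked in polynomial time. ∎

## D Remaining Proofs

*Proof of Lemma 5, after [12].* A string $x\in\{0,1\}^m$ labels the complete binary tree of depth $m$ as follows. The root has label $x$, and the children of a node labelled $y$ receive the two halves of $C(y)$. Write $x[v]$ for the label of node $v$. Identify the leaves with $\{0,1\}^m$, and for a leaf $v$ let $e(v)$ be the bitwise complement of $v[v]$.

List the nodes in post-order, writing $x[v]$ for an internal node and $x[v]\oplus e(v)$ for a leaf. Let $\prec_C$ compare these lists lexicographically. It is a strict linear order, since the list ends with $x$.

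Equal labels at a node produce equal subtrees. The first difference between two lists is therefore found by starting at the root and moving to the leftmost child whose labels differ, until there is none. This takes polynomial time.

Let $x$ be the minimum. Its entry at the leaf $x$ is nonzero. Relabel that leaf by $e(x)$, and move up to the root, using the NP oracle to relabel each ancestor by a $C$-preimage of its children's labels. If all these preimages existed, the new root label would generate a tree that agrees with the old one off this path. Its list would agree with the old list before the leaf $x$ and have zero there, contradicting minimality. So the procedure meets a string with no preimage. ∎

*Proof of Proposition 1.* Suppose that $\mathrm{NP}=\mathrm{PSPACE}$ and that $\mathcal P$ holds. Put $\rho(s)=\infty$ unless $s$ is reachable by a path that contains no $q$-state. Otherwise, let $\rho(s)$ be the largest number of transitions out of $r$-states on a $q$-free path from $s$. No $r$-state repeats on such a path, so this number has polynomially many bits. It is computable in polynomial space by Savitch's theorem. Thus $\rho$ is a certified ranking function, and Theorem 1 applies.

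Conversely, take a deterministic linear-space machine that always halts and decides a PSPACE-complete language. A first-order system can hold its input $w$ and its configuration in unary relations over an ordered domain. Let the system run the machine on $w$ and, if it accepts, run it on $w$ a second time. If the second run rejects, the system loops forever. All other halting configurations have no successor.

This system terminates, so by assumption and Theorem 1 it has a certified ranking function $\rho$. Let $s_w$ be the state that begins the second run. If $w$ is accepted, then $s_w$ is reachable and $\rho(s_w)<\infty$. If $w$ is rejected, then $s_w$ begins an infinite path and $\rho(s_w)=\infty$. Finiteness of a certified function is an NP property, so $\mathrm{PSPACE}=\mathrm{NP}$. ∎
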